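# Average Staleness Governs the Convergence Factor of Asynchronous Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma et al. bound the error of hierarchical federated learning by a convergence factor times the initial error, plus a residual. In their asynchronous bounds, the number of rounds is an optimization time multiplied by the maximum staleness. The sharpest published linear rates that we know for cached decentralized aggregation still depend on the currently slowest link, or on the worst delay of each link. We prove that, on every undirected topology and under arbitrary time-varying delays, the optimization time multiplies only the age of the cached models *averaged over links and over time*. The algorithm is unchanged, and its learning rate does not depend on the delays. The gain over earlier bounds can be proportional to the number of links. We give a lower bound for every topology and every fixed delay profile, and show that the result fails on directed topologies. For centralized asynchronous aggregation, we replace the product of optimization time and maximum staleness by their sum.

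**Index Terms**—Federated learning, Hierarchical aggregation, Asynchronous iteration, Average staleness, Reversible Markov chain.

## 1 Introduction

In hierarchical federated learning, workers are grouped into clusters. Each cluster trains a model under an aggregator, and the aggregators combine their models through a server or with their neighbors. Asynchronous aggregation avoids waiting, but three features make it hard to analyze.

- **Moving stragglers:** At any moment some link may be slow, and every link may be slow at some moment.
- **Stale caches:** An old model is reused until it is replaced, so its error keeps entering the network.
- **Non-IID data:** Discarding a slow cluster changes the objective.

Ma et al. [1] analyze four inter-cluster patterns, which are centralized or decentralized and synchronous or asynchronous: CenSyn, CenAsy, DecSyn and DecAsy. Let $\mu$ be the strong convexity constant, $\eta$ the learning rate and $T'$ the number of steps between aggregations. Put $\rho=(1-\mu\eta)^{T'}$. Their convergence factor for DecAsy after $R$ rounds is
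$$\sum_j\beta_j\,\rho^{\psi_jR/(1+\tau_{\max})},$$
where $\beta_j$ is a data share, $\psi_j$ a participation frequency and $\tau_{\max}$ the maximum staleness.

Up to an absolute prefactor, we replace it by
$$\exp\left(-\frac{R}{\dfrac{16\,\bar a}{1-\rho}+8\min\Big\{H\bar a,\ \dfrac{\hat a}{1-\rho\lambda_2}\Big\}}\right).\tag{1}$$
Here $\bar a$ is the age of the aggregated models averaged over links and rounds, and $\hat a$ is the time average of the largest age. The constants $H$ and $\lambda_2$ depend only on the mixing matrix.

Our contributions are the following.

- We prove (1) for DecAsy, with no delay bound and no probabilistic model of the delays. The learning rate may be as large as $1/(4L)$ for $L$-smooth losses, compared with $\mu/(2L^2)$ in [1]. The residual is independent of the schedule and vanishes with $\eta$.
- For CenAsy, we show that the maximum staleness enters the number of rounds additively.
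- We show that the DecAsy exponent is tight, for every topology and fixed delay profile, within a factor that tends to $8$ as $\eta\to0$. On a directed ring of $M$ aggregators, the exponent can be smaller by a factor of order $M$.

## 2 Related Works

Classical rates for asynchronous fixed-point iterations use a bound on all delays [2], [3], [4]. Recent analyses of cached decentralized SGD [5] and asynchronous Jacobi methods [6] do so as well. Comparison arguments for positive systems [7] replace time-varying delays by their upper bounds. Even et al. [8] obtain rates from a separate delay bound for each link.

The closest work is by Wu et al. [9], who prove linear convergence of cached decentralized gradient methods with delay-free step sizes. Like Mishchenko et al. [10] for star networks, they obtain one contraction per *epoch*. An epoch ends only after every link has been refreshed, so one slow link determines its length.

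Rates without the maximum delay are known for server-based SGD with shared data or random client sampling [11], [12]. With heterogeneous data and a server, average delays govern the noise term in [13], [14], while other terms retain the maximum. The strongly convex rate of [15] depends on the smallest participation probability. The graph framework of [16] assumes that mixing incurs no communication delay. We know of no earlier linear rate for cached decentralized aggregation that averages arbitrary delays over both links and time.

**TABLE 1:** Coefficient of $(1-\rho)^{-1}\log(1/\epsilon)$ in the number of rounds, as $\eta\to0$.

| Analysis | Coefficient |
|---|---|
| Ma et al. [1] | $(1+\tau_{\max})/\min_j\psi_j$ |
| Bounded delays [3], [4] | Maximum age over links and time |
| Comparison with constant delays [7] | Mean over links of the maximum over time |
| Epochs [9], [10] | Epoch length, set by the slowest link |
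| This paper | Mean age over links and time |

Several tools come from earlier work. Backward expansion of an asynchronous iteration into walks is standard; see [17]. Our energy is a discounted form of the potential that Coppersmith, Tetali and Winkler [18] use for two adversarially scheduled random walks. The CenAsy proof follows the quadratic Lyapunov approach to averaging [19]. Lemma 1 combines variance at the optimum [20] with moving reference points as in [21]. The new steps are the passage to a reversible chain on links and the charging of waiting time to dissipated energy, both in Lemma 3.

Section 3 gives the model, and Section 4 proves the bounds. Section 5 draws consequences, Section 6 examines tightness, and Section 7 concludes.

## 3 Hierarchical Aggregation Federated Learning

### 3.1 Federated Learning

There are $M\ge2$ clusters $\mathcal V_j$, with data shares $\beta_j>0$ summing to one. Worker $i\in\mathcal V_j$ holds a fraction $\phi_j^i$ of its cluster's data and has loss $f_i(w)=\mathbb E f_i(w;\xi)$. Define
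$$F_j=\sum_{i\in\mathcal V_j}\phi_j^if_i,\qquad F=\sum_j\beta_jF_j,\qquad w^*=\arg\min F,\qquad F^*=F(w^*).$$

### 3.2 Hierarchical Aggregation

#### 3.2.1 Intra-cluster Aggregation

As in the analysis of [1], the workers of a cluster average after every step. A cluster step is therefore
$$w\leftarrow w-\eta G_j(w),\qquad G_j(w)=\sum_{i\in\mathcal V_j}\phi_j^i\nabla f_i(w;\xi^i),$$
with fresh samples. We write $\mathcal T_j(w)$ for the result of $T'$ such steps started at $w$.

#### 3.2.2 Inter-cluster Aggregation

All models start at $w_0$.

**CenAsy.** In round $r$, one cluster $j_r$ reports. The server computes and returns
$$w_r=(1-\beta_{j_r})w_{r-1}+\beta_{j_r}\mathcal T_{j_r}(w_{\omega_r}),\tag{2}$$
where $\omega_r$ is that cluster's previous reporting round, or $0$ if there is none.

**DecAsy.** Let $S$ be an irreducible stochastic matrix that is reversible with respect to a probability vector $\pi$:
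$$\pi_jS_{jk}=\pi_kS_{kj}.$$
Let $\lambda_2$ be its second largest eigenvalue. After round $r\ge1$, aggregator $j$ holds
$$w_r^j=\sum_kS_{jk}\,\mathcal T_k\big(w^k_{b_{jk}(r)}\big),\qquad 0\le b_{jk}(r)\le r-1.\tag{3}$$
A trained model may be reused in many sums. If $j$ does not aggregate in round $r$, its summands and indices stay unchanged. A missing trained model is replaced by $w_0$, with index $0$. Rounds may be the ticks of any clock, and any number of aggregators may act in a round.

**CenSyn and DecSyn.** Both are (3) with $b_{jk}(r)=r-1$. For CenSyn, $S_{jk}=\beta_k$.

Let $\mathcal S_j$ be the closed neighborhood of $j$ in a connected undirected graph, and let $\beta(\mathcal S_j)$ be its data share. The weights of [1] are $S_{jk}=\beta_k/\beta(\mathcal S_j)$ for $k\in\mathcal S_j$. They are reversible with $\pi_j\propto\beta_j\beta(\mathcal S_j)$.

The *age* of a summand in (3) is $a_{jk}(r)=r-b_{jk}(r)$. It equals one plus the staleness of [1] when $j$ aggregates, and it grows while $j$ is idle. Thus it accounts for participation frequency too. Define
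$$\bar a=\frac1R\sum_{r=1}^R\sum_{j,k}\pi_jS_{jk}a_{jk}(r),\qquad \hat a=\frac1R\sum_{r=1}^R\max_{j,k:\,S_{jk}>0}a_{jk}(r).$$

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness):** *Every $f_i(\cdot;\xi)$ is convex and $L$-smooth, with square-integrable gradients.*

**Assumption 2 (Strong convexity):** *Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3 (Schedule):** *The schedule is fixed independently of the samples, and each $b_{jk}(r)$ is nondecreasing in $r$.*

The last condition says that an older model never overwrites a newer one.

Cocoercivity and Jensen's inequality give, with the same samples at both points,
$$\mathbb E\|G_j(w)-G_j(w')\|^2\le L\langle\nabla F_j(w)-\nabla F_j(w'),w-w'\rangle.\tag{4}$$
Convexity of the sample losses is used only here, as it is implicitly in Eq. (18) of [1]. Without it, (4) holds with $L^2/\mu$ in place of $L$.

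Throughout, $0<\eta\le1/(4L)$ and $\rho=(1-\mu\eta)^{T'}$.

### 4.2 Analysis of Convergence Bounds

#### 4.2.1 Intra-cluster Aggregation

For a reference point $w^\circ$, put
$$g_j=\nabla F_j(w^\circ),\qquad \sigma^2=\max_j\mathbb E\|G_j(w^\circ)-g_j\|^2.$$

**Lemma 1:** *Let $w$ be independent of the samples used in $\mathcal T_j(w)$. Then*
$$\mathbb E\|\mathcal T_j(w)-w^\circ\|^2\le\rho\,\mathbb E\|w-w^\circ\|^2+(1-\rho)\Big(\frac{2\eta\sigma^2}{\mu}+\frac{3\|g_j\|^2}{\mu^2}\Big).\tag{5}$$
*If the fixed vectors $h$ and $h'=h-\eta T'g_j$ have norm at most $h_{\max}$, then*
$$\mathbb E\|\mathcal T_j(w)-w^\circ-h'\|^2\le\rho\,\mathbb E\|w-w^\circ-h\|^2+(1-\rho)\frac{2\eta\sigma^2+9Lh_{\max}^2}{\mu}.\tag{6}$$

*Proof:* Take $w^\circ=0$ and condition on $w$. Let $X=\langle w,\nabla F_j(w)-g_j\rangle\ge\mu\|w\|^2$. By (4),
$$\mathbb E\|w-\eta G_j(w)\|^2\le\|w\|^2-2\eta X-2\eta\langle w,g_j\rangle+2\eta^2(LX+\|g_j\|^2+\sigma^2).$$
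Use $-2\langle w,g_j\rangle\le\frac\mu2\|w\|^2+\frac2\mu\|g_j\|^2$ and $\eta\le1/(4L)$. The right side is then at most
$$(1-\mu\eta)\|w\|^2+2\eta^2\sigma^2+3\eta\|g_j\|^2/\mu.$$
Iterating $T'$ times gives (5).

Similarly, (4) gives
$$\mathbb E\|w-\eta G_j(w)-(h-\eta g_j)\|^2\le\|w-h\|^2-2\eta X+2\eta\|h\|\sqrt{LX}+2\eta^2(LX+\sigma^2).$$
Use $2\|h\|\sqrt{LX}\le X/4+4L\|h\|^2$ and $\|w\|^2\ge\frac45\|w-h\|^2-4\|h\|^2$. The right side is then at most
$$(1-\mu\eta)\|w-h\|^2+9\eta L\|h\|^2+2\eta^2\sigma^2.$$
The successive reference vectors lie on the segment from $h$ to $h'$, so iterating gives (6). □

#### 4.2.2 Convergence Bound of CenSyn and DecSyn

For the patterns described by (3), take $w^\circ=w^\pi:=\arg\min\sum_j\pi_jF_j$. Since $\sum_j\pi_jg_j=0$, there are unique vectors $z_j$ satisfying
$$z_j-\sum_kS_{jk}z_k=g_j,\qquad\sum_j\pi_jz_j=0.$$
Set
$$\chi=\max_j\|z_j\|,\qquad E_0=(\|w_0-w^\pi\|+\eta T'\chi)^2,\qquad \delta=\frac{4\eta\sigma^2+20L(\eta T'\chi)^2}{\mu}.$$
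None of these depends on the schedule. The schedule enters only through the scalar recursion
$$u_j(0)=1,\qquad u_j(r)=\rho\sum_kS_{jk}u_k(b_{jk}(r)).\tag{7}$$

**Theorem 1:** *Every run of (3) satisfies*
$$\sum_j\pi_j\mathbb E\|w_R^j-w^\pi\|^2\le\frac{2E_0}{\rho}\sum_j\pi_ju_j(R)+\delta.$$
*For CenSyn and DecSyn, the right side equals $2\rho^{R-1}E_0+\delta$.*

*Proof:* Put $h'_j=-\eta T'z_j$ and $h_j=\sum_kS_{jk}h'_k$. Then $h'_j=h_j-\eta T'g_j$, and all these vectors have norm at most $h_{\max}=\eta T'\chi$. Let $\delta_0=(2\eta\sigma^2+9Lh_{\max}^2)/\mu$. We claim that
$$\mathbb E\|w_r^j-w^\pi-h_j\|^2\le\delta_0+E_0u_j(r)/\rho.$$

This holds for $r=0$. By induction and (6), the $k$th model in (3) has mean squared distance at most $\delta_0+E_0u_k(b_{jk}(r))$ from $w^\pi+h'_k$. The same is true of an untrained entry $w_0$. Jensen's inequality and (7) prove the claim. Finally, apply $\|x\|^2\le2\|x-h_j\|^2+2h_{\max}^2$ and $\mu\le L$. □

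#### 4.2.3 Convergence Bound of CenAsy

Partition the rounds $1,\dots,R$ into consecutive blocks $I_1,\dots,I_n$, each containing a report from every cluster. Define
$$B_i=\sum_{r\in I_i}\beta_{j_r},\qquad \gamma_i=\frac{(1-\rho)B_i}{1+(1-\rho)B_i},\qquad \kappa_c=\exp\Big(-\frac1{28}\sum_{i=1}^{n-1}\gamma_i\Big).$$

**Lemma 2:** *Suppose that all $\beta_j\le1/2$. Let $v(0)=1$ and*
$$v(r)=(1-\beta_{j_r})v(r-1)+\beta_{j_r}\rho\,v(\omega_r).$$
*Then $v(R)\le\sqrt3\,\kappa_c$.*

*Proof:* Let $x_j(r)$ be the value of $v$ at the last report of $j$ up to round $r$, initially $1$. Put
$$V(r)=v(r)^2+\sum_j\frac{\beta_j}{1-\beta_j}x_j(r)^2.$$
The coefficients sum to at most $3$. Write $\beta=\beta_{j_r}$, $v=v(r-1)$ and $x=v(\omega_r)$. Expansion gives
$$D_r:=V(r-1)-V(r)=\beta(v-\rho x)^2+\frac{\beta(1-\rho^2)}{1-\beta}x^2.$$
Since $(v-\rho x)^2+(1-\rho^2)x^2=(x-\rho v)^2+(1-\rho^2)v^2$, we obtain
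$$D_r\ge\beta(1-\rho)v(r-1)^2,\qquad |v(r)-v(r-1)|\le\sqrt{\beta D_r}.\tag{8}$$

Let $V_i$ be the value of $V$ at the end of $I_i$, with $V_0=V(0)$. Fix $1\le i<n$ and put $D=V_{i-1}-V_{i+1}$. By (8), some $s$ with $s+1\in I_i$ satisfies $v(s)^2\le D/((1-\rho)B_i)$.

Consider the running maximum of $v$ from round $s$ onward. It can increase only at a cluster's first report after $s$. By (8) and Cauchy–Schwarz, its total increase up to the end of $I_{i+1}$ is at most $\sqrt D$. By then every cluster has reported after $s$, so
$$V_{i+1}\le3(v(s)+\sqrt D)^2\le6D/\gamma_i.$$
Hence $V_{i+1}\le V_{i-1}/(1+\gamma_i/6)\le e^{-\gamma_i/7}V_{i-1}$. Multiplying over $i$ and using that $V$ is nonincreasing gives
$$v(R)^4\le V_n^2\le9\exp\Big(-\frac17\sum_{i<n}\gamma_i\Big).\qquad\square$$

**Theorem 2:** *Suppose that all $\beta_j\le1/2$, and take $w^\circ=w^*$. Then CenAsy satisfies*
$$\mathbb E\|w_R-w^*\|^2\le\sqrt3\,\kappa_c\|w_0-w^*\|^2+\delta_c,\qquad \delta_c=\frac{2\eta\sigma^2}{\mu}+\frac{3\max_j\|g_j\|^2}{\mu^2}.$$

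*Proof:* By (2), (5) and Jensen's inequality, induction gives $\mathbb E\|w_r-w^*\|^2\le v(r)\|w_0-w^*\|^2+\delta_c$. Apply Lemma 2. □

#### 4.2.4 Convergence Bound of DecAsy

A *link* is a set $e=\{j,k\}$ with $S_{jk}>0$; loops $\{j\}$ are included. Give it the weight $c_e=|e|\pi_jS_{jk}$. The row vector $c$ sums to one. Define stochastic matrices from aggregators to links and back by
$$N_{j,\{j,k\}}=S_{jk},\qquad U_{e,j}=\mathbf 1\{j\in e\}/|e|,$$
with the other entries of $N$ equal to zero. They satisfy
$$\pi_jN_{je}=c_eU_{ej},\qquad NU=(I+S)/2.$$
Thus $N$ and $U$ are adjoint for the inner products weighted by $\pi$ and $c$. The *link chain* $P=UN$ is reversible with respect to $c$. Its eigenvalues are $\nu_1=1$ and $\nu_i\in[0,(1+\lambda_2)/2]$ for $i\ge2$.

Let $\varphi_i$ be $c$-orthonormal eigenvectors of $P$, with $\varphi_1=\mathbf 1$. Put $C=\operatorname{diag}(c)$, $\varrho=2\rho/(1+\rho)$ and
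$$Q=(I-\varrho P)^{-1}C^{-1}=\sum_i\frac{\varphi_i\varphi_i^\top}{1-\varrho\nu_i},\qquad H=\max_e\sum_{i\ge2}\frac{\varphi_i(e)^2}{1-\nu_i}.\tag{9}$$

For $e=\{j,k\}$, let $b_e=\min\{b_{jk},b_{kj}\}$. The longest delay on $e$ that spans round $r$ is
$$\ell_e(r)=\max\{t-b_e(t):\ b_e(t)<r\le t\le R\}.$$
Finally, let
$$A(r)=\text{spectral radius of }(I-\varrho P)^{-1}\operatorname{diag}(\ell_e(r)).$$
Equivalently, $A(r)$ is the least constant such that, for all row vectors $m$,
$$mQm^\top\le A(r)\sum_e\frac{m_e^2}{c_e\ell_e(r)}.\tag{10}$$

**Lemma 3:** *For $R\ge1$, the solution of (7) satisfies*
$$\sum_j\pi_ju_j(R)\le\varrho\exp\Big(\frac12-\frac12\sum_{r=1}^R\frac1{A(r)}\Big).$$

*Proof:* We transport the weights $c$ backward in time and show that weight waiting on a link must dissipate energy.

*Step 1: Passing to links.* Each $u_j$ is nonincreasing, by induction from $u_j(1)=\rho$ and the monotonicity of the $b_{jk}$. Consequently,
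$$u_j(r)\le\rho\sum_kS_{jk}u_k(b_{\{j,k\}}(r)),\qquad \rho u_j(r)\le\rho\sum_kS_{jk}u_j(b_{\{j,k\}}(r)).$$
Put $y(r)=Uu(r)$. Adding the two inequalities gives $u_j(r)\le\varrho\sum_fN_{jf}y_f(b_f(r))$. Therefore
$$y_e(r)\le\varrho\sum_fP_{ef}\,y_f(b_f(r)).\tag{11}$$

*Step 2: Backward transport.* Define nonnegative row vectors by the downward recursion
$$p(R)=c,\qquad n(r)=\varrho\,p(r)P\quad(1\le r\le R),\qquad p_e(s)=\sum_{t\le R:\,b_e(t)=s}n_e(t)\quad(0\le s<R).$$
Multiplying (11) by $p_e(r)$ and summing gives
$$\sum_{r=1}^Rp(r)y(r)\le\sum_{s=0}^{R-1}p(s)y(s).$$
Cancel the common terms. Since $cU=\pi$ and $y(0)=\mathbf 1$,
$$\sum_j\pi_ju_j(R)\le p(0)\mathbf 1.\tag{12}$$

For $0\le s<r\le R$, define
$$q_e(r,s)=\sum_{r\le t\le R:\,b_e(t)=s}n_e(t),\qquad m_e(r)=\sum_{s<r}q_e(r,s).$$
Here $m_e(r)$ is the weight in transit on $e$ between rounds $r$ and $r-1$. The definitions give
$$q_e(s+1,s)=p_e(s)\le m_e(s+1),\qquad m(R)=\varrho c,\qquad m(1)=p(0),$$
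and
$$m(s)=m(s+1)-p(s)(I-\varrho P)\qquad(1\le s<R).\tag{13}$$
In particular, $m(s)\mathbf 1\ge\varrho\,m(s+1)\mathbf 1>0$.

*Step 3: Energy.* Put $\mathcal E(r)=m(r)Qm(r)^\top>0$ for $r\ge1$, and $\mathcal E(0)=0$. Let
$$d_e(s)=p_e(s)\big(2m_e(s+1)-p_e(s)\big)\ge0.$$
We claim that
$$\mathcal E(s+1)-\mathcal E(s)\ge\sum_e\frac{d_e(s)}{c_e}\qquad(0\le s<R).\tag{14}$$
For $s\ge1$, use (13), the symmetry of $Q$, and $(I-\varrho P)Q=C^{-1}$. With $p=p(s)$, the left side equals
$$2pC^{-1}m(s+1)^\top-pC^{-1}p^\top+\varrho\,pC^{-1}P^\top p^\top,$$
whose last term is nonnegative. For $s=0$, we have $d_e(0)=m_e(1)^2$ and $Q\ge C^{-1}$ entrywise. This proves (14), and it shows that $\mathcal E$ is nondecreasing.

*Step 4: Charging the waiting time.* Expand
$$m_e(r)^2=\sum_{s<r}q_e(r,s)\Big(q_e(r,s)+2\sum_{s'<s}q_e(r,s')\Big).$$
For $s'\le s<r$ we have $q_e(r,s')\le q_e(s+1,s')$. Hence the term with index $s$ is at most $d_e(s)$.

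That term vanishes unless $r\in J_e(s):=\{s+1,\dots,t\}$, where $t\le R$ is the last round with $b_e(t)=s$. If there is no such round, $J_e(s)$ is empty. For $r\in J_e(s)$, we have $\ell_e(r)\ge|J_e(s)|$ and $\mathcal E(r)\ge\mathcal E(s+1)$. Exchanging the sums over $r$ and $s$ gives
$$\sum_{r=1}^R\frac{m_e(r)^2}{\ell_e(r)\mathcal E(r)}\le\sum_{s=0}^{R-1}\frac{d_e(s)}{\mathcal E(s+1)}.\tag{15}$$

*Step 5: Conclusion.* Divide (15) by $c_e$ and sum over links. By (10), (14) and $1-x\le\ln(1/x)$,
$$\sum_{r=1}^R\frac1{A(r)}\le\sum_{s=0}^{R-1}\frac{\mathcal E(s+1)-\mathcal E(s)}{\mathcal E(s+1)}\le1+\ln\frac{\mathcal E(R)}{\mathcal E(1)}.$$
By (9), $\mathcal E(R)=\varrho^2/(1-\varrho)$ and $\mathcal E(1)\ge(p(0)\mathbf 1)^2/(1-\varrho)$. Together with (12), this proves the lemma. □

We can now state the main result.

**Theorem 3:** *Under Assumptions 1–3, for every $\eta\le1/(4L)$, $T'\ge1$ and $R\ge1$, DecAsy satisfies*
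$$\sum_j\pi_j\mathbb E\|w_R^j-w^\pi\|^2\le7\kappa E_0+\delta,\qquad \kappa=\exp\Big(-\frac12\sum_{r=1}^R\frac1{A(r)}\Big).$$
*Moreover, $\kappa$ is at most the quantity in (1).*

*Proof:* The first claim follows from Theorem 1 and Lemma 3, because $2\exp(1/2)\varrho/\rho<7$.

For the second claim, note that $1/(1-\varrho)\le2/(1-\rho)$, and that $1/(1-\varrho\nu_i)\le2/(1-\rho\lambda_2)$ for $i\ge2$. Thus (9) gives
$$Q_{ee}\le\frac2{1-\rho}+H,\qquad Q\preceq\frac{2}{1-\rho}\mathbf 1\mathbf 1^\top+\frac{2}{1-\rho\lambda_2}C^{-1}.$$
With $Y=\operatorname{diag}(c_e\ell_e(r))$, the number $A(r)$ is the largest eigenvalue of the positive definite matrix $Y^{1/2}QY^{1/2}$. Bound it once by the trace and once by the matrix inequality. This yields
$$A(r)\le\frac{2\sum_ec_e\ell_e(r)}{1-\rho}+\min\Big\{H\sum_ec_e\ell_e(r),\ \frac{2\max_e\ell_e(r)}{1-\rho\lambda_2}\Big\}.\tag{16}$$

It remains to compare $\ell_e$ with the ages. Let $k_e(r)$ count the rounds $t$ with $b_e(t)<r\le t\le R$. By monotonicity, these rounds form an interval starting at $r$. Hence $\ell_e(r)\le k_e(r)+r-b_e(r)$. Counting pairs gives $\sum_rk_e(r)=\sum_t(t-b_e(t))$, so
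$$\sum_r\ell_e(r)\le2\sum_r(r-b_e(r)).$$
Since $r-b_e(r)\le a_{jk}(r)+a_{kj}(r)$, it follows that $\sum_{r,e}c_e\ell_e(r)\le4R\bar a$. The same counting argument for $\min_eb_e$ gives $\sum_r\max_e\ell_e(r)\le2R\hat a$.

Sum (16) over $r$ and use $\sum_r1/A(r)\ge R^2/\sum_rA(r)$ to obtain (1). □

## 5 Unified Form of the Convergence Bounds

### 5.1 The Convergence Factor

Table 2 compares the results. Its CenAsy row takes blocks of length $\tau=1+\tau_{\max}$ with $B_i=\tau\bar\beta$, where $\bar\beta=\sum_j\psi_j\beta_j$. For [1], we use the exponent in $R$ that its recursion supports.

**TABLE 2:** Rounds per constant-factor reduction of the initial error, up to constants, for $\rho\ge1/2$.

| Pattern | Ma et al. [1] | This paper |
|---|---|---|
| CenSyn, DecSyn | $\frac1{1-\rho}$ | $\frac1{1-\rho}$ |
| CenAsy | $\frac{\tau}{(1-\rho)\bar\beta}$ | $\frac1{(1-\rho)\bar\beta}+\tau$ |
| DecAsy | $\frac{\tau}{(1-\rho)\min_j\psi_j}$ | $\frac{\bar a}{1-\rho}+\min\{H\bar a,\frac{\hat a}{1-\rho\lambda_2}\}$ |

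The new factors also apply to other error measures.

**Corollary 1:** *Let $\Phi\ge0$ be convex. Suppose that, along the run,*
$$\mathbb E\Phi(\mathcal T_j(w))\le\rho\,\mathbb E\Phi(w)+(1-\rho)\delta_\Phi$$
*for some $\delta_\Phi\ge0$. Then DecAsy and CenAsy satisfy, respectively,*
$$\sum_j\pi_j\mathbb E\Phi(w_R^j)\le4\kappa\Phi(w_0)+\delta_\Phi,\qquad \mathbb E\Phi(w_R)\le\sqrt3\,\kappa_c\Phi(w_0)+\delta_\Phi.$$

*Proof:* Jensen's inequality and induction give $\mathbb E\Phi(w_r^j)\le\delta_\Phi+\Phi(w_0)u_j(r)/\rho$ and $\mathbb E\Phi(w_r)\le\delta_\Phi+\Phi(w_0)v(r)$. Apply Lemmas 3 and 2. □

For $\Phi=F-F^*$, the hypothesis has the form of Lemma 1 in [1]. The new factors can therefore be used in the clustering objective of that paper.

**Corollary 2:** *Let $\rho\in(0,1)$, and let a block map $\Psi$ with fixed point $x^*$ satisfy*
$$\|\Psi_j(x)-\Psi_j(x')\|\le\rho\sum_kS_{jk}\|x_k-x'_k\|.$$
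*Every asynchronous iteration of $\Psi$ with nondecreasing read indices $b_{jk}(r)$ satisfies*
$$\sum_j\pi_j\|x_j(R)-x_j^*\|\le4\kappa\max_j\|x_j(0)-x_j^*\|.$$

*Proof:* By induction, the error of block $j$ is at most $u_j(r)/\rho$ times the largest initial error. Apply Lemma 3. □

This statement is deterministic, so the schedule may depend on the iterates. It covers Prox-DGD in [9], with symmetric mixing matrix $W$ and $\eta\le\min_jW_{jj}/L$, by taking $\rho=1-\mu\eta$ and $\rho S=W-\mu\eta I$.

### 5.2 The Residual Error

The residual $\delta$ is $O(\eta)$, and it is $O(\eta^2)$ with exact gradients. It is measured from $w^\pi$, which generally differs from $w^*$ under the weights of [1]. By Theorem 3, this offset is a property of those weights and persists as $\eta\to0$.

The standard Metropolis correction removes it. Set
$$S_{jk}=\frac{\beta_k}{\max\{\beta(\mathcal S_j),\beta(\mathcal S_k)\}}$$
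for neighbors $k\ne j$, and put the remaining weight on the diagonal. Then $\pi=\beta$, and smoothness gives
$$\mathbb EF\Big(\sum_j\beta_jw_R^j\Big)-F^*\le\frac L2(7\kappa E_0+\delta).$$

**Remark 1:** We do not claim that the residuals are optimal. Smaller noise terms are known for synchronous aggregation [22], and $\delta_c$ retains a heterogeneity term that does not vanish with $\eta$. Our advance over the wider literature is the convergence factor.

## 6 Tightness of the Bounds

In this section, take $F_j(w)=\mu w^2/2$ on $\mathbb R$, exact gradients and $w_0=1$. Then $\delta=0$, and (3) with trained entries gives $w_r^j=u_j(r)$.

### 6.1 Every Topology and Delay Profile

Fix integers $\ell_e\ge1$ with maximum $\ell_{\max}$, and let $b_{jk}(r)=\max\{r-\ell_{\{j,k\}},0\}$. For $R\ge\ell_{\max}$, all $A(r)$ equal one number $A$. Theorem 3 gives the decay exponent $1/(2A)$. Let $S_{\min}$ be the smallest positive entry of $S$, and put
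$$\Lambda=\min\Big\{\ln\frac1{\rho S_{\min}},\ \ell_{\max}\ln\frac1\rho\Big\}.$$

**Theorem 4:** *For this schedule,*
$$\liminf_{R\to\infty}\frac1R\ln\sum_j\pi_j(w_R^j)^2\ge-\frac{4(1+\Lambda)}{A}.$$

*Proof:* Choose $\theta>0$ so that the matrix with entries $\rho S_{jk}\exp(\theta\ell_{\{j,k\}})$ has Perron root $1$. Its row sums are at least $\rho\exp(\theta)$, so $\theta\le\ln(1/\rho)$. Its principal submatrix on a slowest link gives $\rho S_{\min}\exp(\theta\ell_{\max})\le1$. Thus $\theta\ell_{\max}\le\Lambda$.

Let $x>0$ be a Perron vector with $\max_jx_j=1$. Extend $u_j$ by $1$ to negative rounds. Induction gives $u_j(r)\ge x_j\exp(-\theta(r+\ell_{\max}))$, so the limit inferior is at least $-2\theta$.

We now bound $\theta A$. We have $(I-\varrho P)^{-1}=I+2\rho U(I-\rho S)^{-1}N$, and $N$ is adjoint to $U$. Therefore
$$A\le\ell_{\max}+2\sup_{f\ne0}\frac{\rho\sum_{j,k}\pi_jS_{jk}\ell_{\{j,k\}}(f_j+f_k)^2/4}{\mathcal D(f)},\qquad \mathcal D(f)=\langle f,(I-\rho S)f\rangle_\pi.$$
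Replacing $f$ by $|f|$ cannot decrease the quotient, so assume $f\ge0$. The Perron matrix above is self-adjoint for $\pi$. Its Rayleigh bound and $\exp(t)\ge1+t$ give
$$\rho\sum_{j,k}\pi_jS_{jk}\ell_{\{j,k\}}f_jf_k\le\mathcal D(f)/\theta.$$
Also $\rho\sum_{j,k}\pi_jS_{jk}(f_j-f_k)^2/4\le\mathcal D(f)/2$. Since $(f_j+f_k)^2/4=f_jf_k+(f_j-f_k)^2/4$, we obtain $A\le2\ell_{\max}+2/\theta$. Hence $2\theta\le4(1+\Lambda)/A$. □

The exponent in Theorem 3 is thus sharp within the factor $8(1+\Lambda)$. This factor tends to $8$ as $\eta\to0$. It is bounded uniformly in the delays and network size whenever $\rho S_{\min}$ is bounded below.

### 6.2 A Moving Straggler

Take a regular graph with uniform weights on closed neighborhoods, and let $\tau$ be the number of positive entries of $S$. During rounds $n\tau+1,\dots,(n+1)\tau$, freeze one link at index $n\tau$, and give every other link age one. Move the frozen link cyclically through the network as $n$ increases.

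Every link has worst delay $\tau$, and epochs last $\tau$ rounds. The bounded-delay, per-link and epoch analyses all give order $\tau/(1-\rho)$ rounds per constant-factor reduction.

Since $c_e\le2/\tau$, however, $\bar a<2$. Theorem 3 gives the time scale $32/(1-\rho)+16H$. For small learning rates, the gain is of order $M$ on a torus and of order $M^2$ on a complete graph.

### 6.3 Directed Topologies

Reversibility cannot be replaced by double stochasticity. Take $S_{jj}=S_{j,j+1}=1/2$ on a ring of $M\ge3$ aggregators. Choose $\tau\ge2M$ with $2^{-\tau}\le1-\rho$, and put $j_n=-n\bmod M$.

During rounds $n\tau+1,\dots,(n+1)\tau$, set $b_{j_n,j_n+1}=n\tau$, and keep all other ages equal to one. Then $\bar a\le1+(\tau-1)/(4M)\le\tau/M$. For $X_n=u_{j_n+1}(n\tau)$, recursion (7) gives
$$X_{n+1}\ge X_n\sum_{i=1}^{\tau}(\rho/2)^i\ge\frac{\rho}{2-\rho}(1-2^{-\tau})X_n\ge\rho^3X_n.$$
Whenever $\tau$ divides $R$, it follows that
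$$\sum_j\pi_ju_j(R)\ge M^{-1}\rho^{3R/(M\bar a)}.$$
As $\rho\to1$, the time scale is therefore at least of order $M\bar a/(1-\rho)$.

## 7 Conclusion

For cached aggregation on undirected networks, the optimization time multiplies only the age averaged over links and time, however the delays vary. The resulting exponent is tight within a constant for small learning rates, and the statement fails on directed networks. For centralized asynchronous aggregation, the maximum staleness enters additively. The best constant in (1), and the logarithmic gap in Theorem 4 for very small mixing weights, remain open.
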